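# Abstention Beyond Sums: A Sharp Log-N Law for Smooth Attention Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head should stay silent when none of its $N$ keys matches and respond when one does. Bruce (2026) proves that a softmax head with a sink can do both only if its logit range grows like $\log N$, and observes that a head reading its largest score is exempt. We determine how much other rules can gain. The only task imposed is that the head's total attention, its gate, be low on one context and higher by a fixed amount $\delta$ on the $N$ contexts that hold a single match. Among gates whose odds extend with positive real part to the same complex strip as a sink's, nothing can be gained: sinks, with arbitrary key biases, are the only maximizers of the total response to a match. For smoothness of finite order $\alpha>1$, measured in the maximum norm and in the worst case over the score cube, every gate has seminorm at least of order $(\log N)^{\alpha-1}$. One explicit head attains this at all orders, a factor $\log N$ below every sink. At order two the least seminorm is $(\delta+o(1))\log N$, and twice that for monotone gates. The exemption of the maximum therefore ends at Lipschitz continuity. The general lower bounds assume no sum structure, symmetry or convexity.

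## 1 Introduction

To abstain correctly, a head must notice a change in one key out of $N$. A softmax head with a sink notices it through a sum of exponentials, in which the other keys dilute the change. Bruce (2026, Theorem 4) finds the exact point of failure. With scores in $[-\tau,\tau]$, no sink gives null weight $a_*$ on an absent query and match weight $w_*$ on a present one beyond

$$N_*=e^{2\tau}(1-a_*)(1-w_*)/w_* \tag{1}$$

background keys. That paper offers two remedies. Tempering multiplies the logits by a factor proportional to $\log N$. Deciding by the largest score needs no such factor, so the result is presented as a law of sums.

Each remedy has a cost. Tempering inflates every derivative of the head, and the maximum has a kink. Could a better rule keep both abilities at every length and remain as smooth as it was at short context? Equation (1) cannot say, because its proof uses the softmax formula.

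We show that no rule can, and we find the least cost. Throughout, the match leads the background by one unit, the targets satisfy $\delta=a_*+w_*-1>0$, and smoothness is measured against perturbations of all scores at once. Table 1 collects the results.

| Measure of the gate | Best rule | Sink |
|---|---|---|
| Lipschitz constant | $O(1)$ | $\Omega(\log N)$ |
| Seminorm of order $\alpha>1$ | $\Theta((\log N)^{\alpha-1})$ | $\Omega((\log N)^{\alpha})$ |
| Seminorm of order two | $(\delta+o(1))\log N$ | $\Omega(\log^2 N)$ |
| Analytic scale $\beta$ | $\log N+O(1)$ | optimal |

*Table 1: The cost of keeping retrieval and abstention, for fixed targets with $\delta>0$. Sections 3 and 4 define the measures.*

**Contributions.**

- **The analytic law** (Section 4). *Proved; exact at every $N$, for gates whose odds have positive real part on a complex strip.* One inequality bounds the response to a match, and its equality cases are exactly the sinks. It extends (1) to this whole class, with a slightly larger constant.
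- **The smooth law** (Section 5). *Proved for every rule; sharp up to constants depending on the order and the targets.* The cost at order $\alpha>1$ is $(\log N)^{\alpha-1}$. The matching head retrieves a single match and abstains without error.
- **The constant at order two** (Section 6). *Proved for the gate; asymptotically exact.* Optimal gates are not monotone, and monotonicity doubles the cost.

**What is not new.** The absent and present queries are Bruce's. That uniformly smooth functions on a high-dimensional cube barely feel a typical coordinate is known qualitatively (Hájek, 1998). The powers $(\log N)^{k-1}$ are familiar from smoothing the maximum (Bentkus, 1990). To our knowledge, the sharp rate under constraints at only $N+1$ points, its constant at order two, and the extremal characterization of the sink are new.

## 2 Related work

**Dilution and sinks.** Hahn (2020) shows that one token has influence $O(1/N)$ on a fixed soft-attention transformer. Veličković et al. (2025) and Nakanishi (2025) bound the largest softmax weight, and Chiang & Cholak (2022) restore sharpness by logarithmic scaling. Ran-Milo (2026) and Wang (2026) study why heads need sinks or abstention. These arguments concern particular architectures. Ours concern the function computed.

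**Smoothing the maximum.** Bentkus (1990) studies smooth approximations of the maximum norm and smooth functions supported in a cube. Epasto et al. (2020) prove a logarithmic Lipschitz lower bound for rules that nearly maximize the expected score on every input. Samakhoana & Grimmer (2025) show that a convex, 1-smooth overestimate of the maximum errs by at least about $0.8145\log N$.

All three constrain the function on contexts with many high scores. The absent and present queries leave those contexts free, and this changes the answers. The head of Theorem 4 has a bounded Lipschitz constant, and Theorem 6 uses the freedom to gain a factor of two.

**Borrowed tools.** Averaging a polynomial over roots of unity to isolate its pure powers is due to Aron & Globevnik (1989). Extending a smooth function off the real space by its local polynomials is the idea of pseudoanalytic extension (Dyn'kin, 1993). Independent random walks are the standard adversary in prediction with experts (Cesa-Bianchi et al., 1997). Our heads compare the best key with the sum of the rest, as the erasure decoder of Forney (1968) does.

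## 3 The setting: one gate, tested on $N+1$ contexts

Let $N\ge2$. Shift and scale the scores so that background keys score at most $0$ and a match scores at least $1$. A context $s\in\mathbb R^N$ is *absent* if all its scores are at most $0$. It is *present* if one score is at least $1$ and the others are at most $0$.

A *rule* assigns weights $p_j(s)\ge0$ whose sum $r(s)$, the *gate*, is at most one. The null receives $1-r(s)$. Fix $a_*,w_*\in(0,1)$ with $\delta=a_*+w_*-1>0$. A rule *keeps both* if

$$1-r(0)\ge a_*,\qquad p_j(e_j)\ge w_*\quad(j=1,\dots,N). \tag{2}$$

Our lower bounds assume only (2). The constructions of Sections 5 and 6 meet the targets on all absent and present contexts.

For $f:[0,1]^N\to[0,1]$, define the mean influence of a match by

$$I(f)=\frac1N\sum_j|f(e_j)-f(0)|.$$

A rule that keeps both has $I(r)\ge\delta$.

**Smoothness.** For $\alpha\ge1$, let $[f]_\alpha$ be the infimum of the numbers $M$ with the following property. Every $x\in[0,1]^N$ has a polynomial $P_x$ of total degree less than $\alpha$ such that

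$$|f(y)-P_x(y)|\le M\|y-x\|_\infty^\alpha\qquad\text{for all }y\in[0,1]^N.$$

Thus $[f]_1$ is the Lipschitz constant. The seminorm $[f]_2$ bounds the error of the linear model used by a gradient step, and the bias caused by centred noise. For the weight vector $p$, the error is measured in $\ell_1$. The upper bounds for our constructions also hold with $\mathbb R^N$ in place of the cube.

The maximum norm is natural because moving a query moves every score. With keys $(s_j,\xi_j)\in\mathbb R^2$, the query $(1,\theta)$ has scores $s+\theta\xi$, and any $\xi\in[-1,1]^N$ can occur.

**Whole networks.** Let $\Phi(x_1,\dots,x_N)\in[0,1]$ be any network's probability of answering, as a function of its token embeddings. Let $y_j$ be a matching token that could replace $x_j$, with $\|y_j-x_j\|\le\Delta$. Put

$$f(s)=\Phi\big(x_1+s_1(y_1-x_1),\dots,x_N+s_N(y_N-x_N)\big).$$

Then $[f]_\alpha\le\Delta^\alpha[\Phi]_\alpha$, where $[\Phi]_\alpha$ uses the largest token norm. Our bounds on $I(f)$ therefore apply at any depth, with any number of heads, and to every background.

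## 4 The analytic law: sinks are the only extremal gates

Write $R=r/(1-r)$ for the odds of a gate with values in $(0,1)$. A *sink of scale $\beta>0$* has

$$R(s)=\sum_j v_je^{\beta s_j},\qquad v_j\ge0. \tag{3}$$

A sink logit $b$ gives $v_j=e^{-b}$, and unequal $v_j$ are key biases. The logit range $[-\tau,\tau]$ corresponds to $\beta=2\tau$.

The function (3) has positive real part on

$$\mathcal T_\beta=\{s\in\mathbb C^N:\ |\operatorname{Im}s_j|<\pi/(2\beta)\text{ for all }j\},$$

and on no wider set of this form. Say that a gate has *analytic scale $\beta$* if its odds extend holomorphically to $\mathcal T_\beta$ with positive real part. Equivalently, $|2r-1|<1$ there. This class is convex, contains all mixtures of sinks of scale at most $\beta$, and allows interactions of every order between keys.

**Theorem 1 (Extremality of the sink).** *If a gate has analytic scale $\beta$, then for every $x\in\mathbb R^N$,*

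$$\sum_j\left|\frac{R(x+e_j)}{R(x)}-1\right|\le e^\beta-1.$$

*The sum without absolute values equals $e^\beta-1$ at some $x$ if and only if $R$ has the form (3). In that case it does so at every $x$.*

*Proof.* The substitution $z_j=\tanh(\beta(s_j-x_j)/2)$ maps $\mathcal T_\beta$ onto the unit polydisc. It satisfies $e^{\beta(s_j-x_j)}=(1+z_j)/(1-z_j)$ and sends $x+e_j$ to $\rho e_j$, where $\rho=\tanh(\beta/2)$. In these variables, expand

$$H=R/R(x)=1+\sum_{n\ge1}H_n$$

into homogeneous polynomials. Their coefficients are real.

Carathéodory's inequality says that a holomorphic function on the disc with nonnegative real part and value $\mu\ge0$ at zero has all further Taylor coefficients at most $2\mu$ in modulus. Applied to $\zeta\mapsto H(\zeta z)$, it gives $|H_n|\le2$ on the closed polydisc.

Let $c_{n,j}$ be the coefficient of $z_j^n$, and choose unimodular $\theta_j$ with $c_{n,j}\theta_j^n=|c_{n,j}|$. Let the $\omega_j$ be independent uniform $n$th roots of unity. Every monomial of degree $n$ in two or more variables has mean zero at $(\theta_j\omega_j)_j$. Hence

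$$\sum_j|c_{n,j}|=\mathbb E\,H_n(\theta_1\omega_1,\dots,\theta_N\omega_N)\le2.$$

It follows that $\sum_j|H(\rho e_j)-1|\le2\rho/(1-\rho)=e^\beta-1$.

Substitution shows that (3) gives equality at every $x$. Conversely, equality in the signed sum forces $\sum_jc_{n,j}=2$ for every $n$. Then $H_n(\omega)$ has mean $2$ and modulus at most $2$, so it equals $2$ on the whole group of $N$-tuples of $n$th roots. The mixed monomials of degree $n$ are distinct nontrivial characters of this group, so their coefficients vanish. Therefore $H=1+\sum_jG_j(z_j)$ with $G_j(0)=0$.

Put $\mu_j=-\inf\operatorname{Re}G_j\ge0$. Positivity of $\operatorname{Re}H$ gives $\sum_j\mu_j\le1$. Carathéodory's inequality for $\mu_j+G_j$ gives $c_{n,j}\le2\mu_j$. Since $\sum_jc_{n,j}=2$, all these inequalities are equalities. Thus $H=\sum_j\mu_j(1+z_j)/(1-z_j)$, which is (3). □

Let $A_*=a_*/(1-a_*)$ and $W_*=w_*/(1-w_*)$. The condition $\delta>0$ means $A_*W_*>1$.

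**Corollary 2 (Exact length limit).** *A rule that keeps both and whose gate has analytic scale $\beta$ exists if and only if*

$$N\le\frac{e^\beta-1}{A_*W_*-1}.$$

*Proof.* Condition (2) gives $R(0)\le1/A_*$ and $R(e_j)\ge W_*$, so Theorem 1 gives necessity. For sufficiency, take $v_j=1/(A_*N)$ in (3) and route all the mass to a highest-scoring key. □

At $a_*=w_*=0.9$, equation (1) allows $e^{2\tau}/90$ keys. Allowing every gate of the same analytic scale, and any routing whatever, raises this only to $(e^{2\tau}-1)/80$.

Boundedness can replace positivity. If $f$ is holomorphic on $\mathcal T_\beta$ with $|f|\le K$, the same proof with Cauchy's estimate gives $\sum_j|f(x+e_j)-f(x)|\le K(e^\beta-1)/2$.

## 5 The smooth law: one factor of $\log N$ can be saved

### 5.1 Every rule bends at resolution $1/\log N$

The next result assumes no regularity at all. Let $\mathcal E_k(f;\rho)$ be the supremum, over axis-parallel cubes of radius $\rho$ inside $[0,1]^N$, of the least uniform error in approximating $f$ on that cube by a polynomial of total degree at most $k$.

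**Theorem 3 (Dilution for arbitrary functions).** *For every $f:[0,1]^N\to[0,1]$ and all integers $k\ge1$ and $T\ge4$,*

$$I(f)\le65^k\left(5T\,\mathcal E_k(f;2/T)+\sqrt{(k+1)^T/N}\right). \tag{4}$$

*Consequently, for every $\alpha>1$,*

$$I(f)\le C_\alpha\left(\frac{[f]_\alpha}{(\log N)^{\alpha-1}}+N^{-1/4}\right). \tag{5}$$

*In particular, once $N$ is large in terms of $\alpha$ and $\delta$, every rule that keeps both has $[r]_\alpha\ge c_\alpha\delta(\log N)^{\alpha-1}$.*

By (4), a successful gate has a cube of radius $\rho\asymp1/\log N$ on which every polynomial of a given degree errs by $\Omega(\rho)$. This is the error produced by a kink of constant angle. The maximum has such a kink at every scale, and no rule can round it off at a scale much coarser than $1/\log N$.

The proof runs a random walk on the scores in the complex plane. Its steps preserve the mean of every polynomial of degree $k$, so they barely change a smooth gate. After order $\log N$ steps the walk has itself created many matches, and one more is undetectable (Appendix A.2).

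### 5.2 A head that attains the bound

Put $\beta=2\log N$ and

$$S_j(s)=\frac1\beta\log\Big(1+\sum_{i\ne j}e^{\beta s_i}\Big).$$

This is a soft maximum of the competitors of key $j$, including a null of score zero. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Define

$$p_j(s)=\chi\big(s_j-S_j(s)\big). \tag{6}$$

The argument of $\chi$ is the log-odds of a tempered softmax weight, divided by the tempering factor.

**Theorem 4 (One head for all orders).** *Equation (6) defines an infinitely differentiable rule. It gives weight one to the null on every absent context and to the match on every present context. For every $\alpha\ge1$,*

$$[r]_\alpha\le[p]_\alpha\le C_\alpha(\log N)^{\alpha-1}.$$

**Proposition 5 (What a sink pays).** *If a rule keeps both and its gate is a sink of any scale, then $[r]_\alpha\ge c(\log N)^\alpha$ for each $\alpha\ge1$, where $c>0$ depends only on $\alpha,a_*,w_*$.*

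So tempering can be improved at each finite order, although Theorem 1 forbids any improvement in analytic scale.

The same pair of results gives the rate in Hájek's phenomenon for any fixed concave modulus $\kappa$ with $0<\kappa(1)\le1$. Suppose $\|\nabla f(x)-\nabla f(y)\|_1\le\kappa(\|x-y\|_\infty)$. Then $\mathcal E_1(f;\rho)\le\rho\kappa(\rho)$, and (4) with $T=\lfloor\frac12\log_2N\rfloor$ gives $I(f)=O(\kappa(1/\log N))$. A constant multiple of $\kappa(1/\beta)r$, with $r$ the gate of (6), attains this order: the gradient of $r$ has modulus $O(\min\{1,\beta t\})$, and $\kappa(1/\beta)\min\{1,\beta t\}\le\kappa(t)$.

## 6 Order two: the best gate watches the runner-up

Let $M_N$ be the infimum of $[r]_2$ over rules that keep both. Let $M_N^\uparrow$ be the same infimum over rules whose gate is nondecreasing in every score. Sinks and increasing functions of the maximum are monotone in this sense.

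**Theorem 6 (Sharp curvature).** *For fixed targets with $\delta>0$, as $N\to\infty$,*

$$\delta\log N-O(\log\log N)\le M_N\le\delta\log N+O(\sqrt{\log N}),$$

$$2\delta\log N-O(\log\log N)\le M_N^\uparrow\le2\delta\log N+O(\sqrt{\log N}).$$

*The upper bounds are met by infinitely differentiable rules that reach the targets on all absent and present contexts.*

The factor of two has a simple source. Centred noise turns both an absent and a present context into a crowded one, with many keys near the top. A monotone gate must already be open on the crowded context, so its whole change occurs between absent and crowded. The optimal gate is half open there. It opens by one half as the best score rises, and by the other half as the runner-up falls away.

## 7 Recommendations and limits

**Choose the rule by the smoothness that matters.** If the constraint is analytic scale, the sink's gate is already optimal. If the constraint is a Lipschitz constant or a curvature, (6) removes one factor of $\log N$. Beyond first order, no further change of architecture improves the growth rate.

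**Limits.** The seminorms are worst-case quantities. The lower bounds find their bad contexts among those with many graded near matches, which a given data distribution may rarely produce.

The norm matters. In the Euclidean norm of the score vector, $\chi(\|s\|_2^2/2)$ separates $0$ from every $e_j$ with derivatives bounded independently of $N$.

The head (6) uses the single-match premise, and it abstains when two matches tie. Theorem 6 gives the constant for the gate and not for the full weight vector. We do not determine the constants at other orders, and we make no claim about what training finds.

## A Proofs

Norms of score vectors are maximum norms. Constants $C$ may change from line to line and never depend on $N$.

### A.1 Two lemmas

**Lemma 7 (One more match).** *Let $Z_1,\dots,Z_N$ be independent, each equal to $1$ with probability $\nu\in(0,1)$. If $F$ is complex valued and $|F(Z)-\frac12|\le K$, then*

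$$\frac1N\sum_j\big|\mathbb E[F(Z)\mid Z_j=1]-\mathbb EF(Z)\big|\le\frac K{\sqrt{\nu N}}.$$

*Proof.* The variables $Y_j=(\mathbf 1_{\{Z_j=1\}}-\nu)/\sqrt{\nu(1-\nu)}$ are centred and orthonormal. The $j$th difference equals $\sqrt{(1-\nu)/\nu}\;\mathbb E[(F-\frac12)Y_j]$. Bessel's inequality gives $\sum_j|\mathbb E[(F-\frac12)Y_j]|^2\le K^2$. Now apply Cauchy–Schwarz. □

**Lemma 8 (Extrapolation).** *Let $Q$ be a polynomial of degree at most $k$ with $|Q|\le K$ on the real cube of radius $h$ about $c$. For real vectors with $\|x\|\le3h$ and $\|y\|\le h$,*

$$|Q(c+x+iy)|\le65^kK.$$

*Proof.* By Bernstein's ellipse inequality, a complex polynomial in one variable, of degree at most $k$ and bounded by $K$ on $[-1,1]$, is bounded by $(2|\zeta|+1)^kK$ at $\zeta\in\mathbb C$. The polynomial $(a,b)\mapsto Q(c+ax/6+by/2)$ is bounded by $K$ on $[-1,1]^2$. Apply the inequality at $a=6$ and then at $b=2i$. □

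### A.2 The smooth law (Section 5)

**Proof of Theorem 3.** Put $h=1/T$, $\Lambda=65^k$ and $\mathcal E=\mathcal E_k(f;2h)$. Approximation by the constant $\frac12$ shows that $\mathcal E\le\frac12$.

*An extension of $f$.* For each $c\in[2h,1-2h]^N$, choose a polynomial $P_c$ of degree at most $k$ within $\mathcal E$ of $f$ on the cube of radius $2h$ about $c$. Let

$$D=\{z\in\mathbb C^N:\ -h\le\operatorname{Re}z_j\le1,\ |\operatorname{Im}z_j|\le h\text{ for all }j\}.$$

For $z\in D$, let $c(z)$ be $\operatorname{Re}z$ with each coordinate clipped to $[2h,1-2h]$. Then $\|\operatorname{Re}z-c(z)\|\le3h$. Define $F(z)=P_{c(z)}(z)$. It has three properties.

1. On $[0,1]^N$ we have $|F-f|\le\mathcal E$, since there $\|z-c(z)\|\le2h$.
2. On $D$ we have $|F-\frac12|\le\Lambda(\frac12+\mathcal E)\le\Lambda$, by Lemma 8.
3. If $z,z'\in D$ and $\|z-z'\|\le h$, then $|F(z')-P_{c(z)}(z')|\le2\Lambda\mathcal E$.

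For the third, note that $\|c(z)-c(z')\|\le h$. The cube of radius $h$ about $c(z')$ therefore lies in both approximation cubes, and $|P_{c(z')}-P_{c(z)}|\le2\mathcal E$ on it. Lemma 8 applies to this difference.

*The walk.* Start every coordinate at $0$ and call it active. At each of $T$ steps, each active coordinate independently adds $h\omega$, where $\omega$ is a uniform $(k+1)$th root of unity. It stays active if $\omega=1$ and never moves again otherwise. The walk remains in $D$. Its endpoint $Z$ has independent coordinates, and $Z_j=1$ exactly when coordinate $j$ drew $\omega=1$ at every step. This has probability $\nu=(k+1)^{-T}$.

We have $\mathbb E\omega^m=0$ for $1\le m\le k$. So for a step from $z$ to $z'$, every polynomial $P$ of degree at most $k$ satisfies $\mathbb E[P(z')\mid\text{past}]=P(z)$. Take $P=P_{c(z)}$. By property 3, each step changes $\mathbb EF$ by at most $2\Lambda\mathcal E$. With property 1,

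$$|f(0)-\mathbb EF(Z)|\le\mathcal E+2T\Lambda\mathcal E.$$

Now start from $e_j$, hold coordinate $j$ at $1$, and run the other coordinates as before. The endpoint has the law of $Z$ given $Z_j=1$. The same argument gives

$$|f(e_j)-\mathbb E[F(Z)\mid Z_j=1]|\le\mathcal E+2T\Lambda\mathcal E.$$

By Lemma 7 and property 2,

$$I(f)\le2\mathcal E+4T\Lambda\mathcal E+\Lambda/\sqrt{\nu N},$$

which implies (4).

For (5), take $k=\lceil\alpha\rceil-1$ and $T=\lfloor\log N/(2\log(k+1))\rfloor$. Then $\mathcal E\le[f]_\alpha(2/T)^\alpha$ and $(k+1)^T\le\sqrt N$. The finitely many $N$ with $T<4$ are covered by enlarging $C_\alpha$. The last assertion follows from $I(r)\ge\delta$. □

**Proof of Theorem 4.** Put $d_j=s_j-S_j$. If $d_j\ge0$, then $s_j$ strictly exceeds every other score. The closed sets $\{d_j\ge0\}$ are therefore disjoint. At each point, all but at most one of the $p_j$ vanish on a neighbourhood, and in particular $\sum_jp_j\le1$.

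On an absent context every $d_j$ is negative, so $p=0$. On a present context with match $j$, we have $S_j\le\beta^{-1}\log N=\frac12$, so $p_j=1$.

Differentiate along a direction $\xi$ with $\|\xi\|\le1$. The $m$th derivative of $S_j$ is $\beta^{m-1}$ times the $m$th cumulant of a random variable in $[-1,1]$. That variable takes the value $\xi_i$ with probability proportional to $e^{\beta s_i}$ for $i\ne j$, and the value $0$ with probability proportional to $1$. Hence $|d_j^{(m)}|\le C_m\beta^{m-1}$ for $m\ge1$.

By the chain rule, $p_j^{(m)}$ is a finite sum of terms

$$\chi^{(l)}(d_j)\,d_j^{(m_1)}\cdots d_j^{(m_l)},\qquad l\ge1,\quad m_1+\dots+m_l=m.$$

Each is $O(\beta^{m-l})$. Since $\beta\ge1$ and at most one $j$ contributes,

$$\|p^{(m)}\|_1\le C_m\beta^{m-1}\qquad(m\ge1).$$

The case $m=1$ settles $\alpha=1$. Suppose $k<\alpha\le k+1$ with $k\ge1$. At displacement $y$, the remainder of the Taylor polynomial of degree $k$ is at most $C\beta^k\|y\|^{k+1}$. It is also at most $C\beta^{k-1}\|y\|^k$, being the previous remainder minus the term of degree $k$. The geometric mean of these bounds, with weights $\alpha-k$ and $k+1-\alpha$, is $C\beta^{\alpha-1}\|y\|^\alpha$. Summing the coordinates gives $[r]_\alpha\le[p]_\alpha$. □

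**Proof of Proposition 5.** Corollary 2 gives $\beta\ge\log(1+N(A_*W_*-1))\ge c\log N$. On the diagonal, $r(\theta\mathbf 1)=\sigma(\beta\theta+\log R(0))$, where $\sigma$ is the logistic function. We have $R(0)\le1/A_*$ and $R(\mathbf 1)\ge R(e_1)\ge W_*$. So as $\theta$ runs over $[0,1]$, the argument of $\sigma$ covers the fixed nondegenerate interval $[-\log A_*,\log W_*]$. The seminorm of $\sigma$ on that interval is positive, because $\sigma$ is not a polynomial. Rescaling multiplies it by $\beta^\alpha$. □

### A.3 Order two (Section 6)

Write $L=\log N$ and take $N$ large.

**Proof of the lower bounds in Theorem 6.** Let $M>[r]_2$. We may assume $M\le2L$, since there is nothing to prove when $[r]_2\ge2L$. Put

$$\varepsilon=1/\lceil L^2\rceil,\qquad t=\frac1{2(L-4\log L)}.$$

*Moving off the corner.* Let $g$ be the restriction of $r$ to the segment from $0$ to $\mathbf 1$, or from $e_j$ to $\mathbf 1$, parametrized by $[0,1]$. For some slope $\ell$, we have $|g(\theta)-g(0)-\ell\theta|\le M\theta^2$. Taking $\theta=1$ gives $|\ell|\le1+M$. Hence

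$$|g(\varepsilon)-g(0)|\le(1+2M)\varepsilon=O(1/L). \tag{7}$$

*The walk.* Let $n$ be a large multiple of $1/\varepsilon$. Start each coordinate at $\varepsilon$, and let it take $\lfloor tn^2\rfloor$ independent symmetric steps $\pm1/n$, with absorption at $0$ and $1$. Call the endpoint $Z$ and put $\nu=\mathbb P(Z_1=1)$.

Each vector step has conditional mean zero and norm at most $1/n$. Comparing $r$ with its affine approximation at the current point shows that a step changes $\mathbb Er$ by at most $M/n^2$. The same holds when coordinate $j$ is held at $1$. With (7),

$$|r(0)-\mathbb Er(Z)|\le Mt+O(1/L),\qquad |r(e_j)-\mathbb E[r(Z)\mid Z_j=1]|\le Mt+O(1/L). \tag{8}$$

*The chance of a match.* Let $Y$ be the sum of the steps of one coordinate without absorption. A free path from $\varepsilon$ that avoids $0$ and ends at or above $1$ is absorbed at $1$. By reflection at $0$,

$$\nu\ge\mathbb P(Y\ge1-\varepsilon)-\mathbb P(Y\ge1+\varepsilon).$$

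As $n\to\infty$, $Y$ converges in law to $\mathcal N(0,t)$. Its density on $[1-\varepsilon,1]$ is at least $e^{-1/(2t)}/\sqrt{2\pi}$, because $t\le1$. Since $e^{-1/(2t)}=L^4/N$ and $\varepsilon\ge1/(2L^2)$, we can fix $n$ with $\nu N\ge L^2/6$.

*Conclusion.* Lemma 7 and (8) give

$$\delta\le I(r)\le2Mt+O(1/L).$$

Thus $M\ge\delta L-O(\log L)$.

If $r$ is monotone, then $r(Z)\ge r(e_j)\ge w_*$ whenever some $Z_j=1$. So $\mathbb Er(Z)\ge w_*-e^{-\nu N}$. The first inequality of (8) alone now gives $\delta\le Mt+O(1/L)$, and hence $M\ge2\delta L-O(\log L)$. □

**Proof of the upper bounds in Theorem 6.** Keep $\beta=2L$, $S_j$ and $d_j$ as in the proof of Theorem 4. Put

$$S=\beta^{-1}\log\sum_ie^{\beta s_i},\qquad\eta=L^{-1/2}.$$

By rounding the corners of linear ramps, choose smooth functions $u$ and $\psi$ with first derivatives in $[0,1]$ and second derivatives $O(1/\eta)$, such that:

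- $u=0$ on $(-\infty,\frac12]$, and $u=\frac12-\eta$ on $[1,\infty)$;
- $\psi=0$ on $(-\infty,\eta]$, and $\psi(y)\ge y-2\eta$ everywhere.

Define

$$G(s)=u(S)+\sum_j\psi\big(u(s_j)-u(S_j)\big).$$

*Values.* Since $u$ is nondecreasing and 1-Lipschitz, the $j$th summand vanishes unless $d_j>\eta$. At most one summand is therefore nonzero, and

$$0\le G\le G_*:=\tfrac12-\eta+\psi(\tfrac12-\eta),\qquad G_*\ge1-4\eta.$$

On an absent context, $S\le\frac12$ and every $u(s_j)=0$, so $G=0$. On a present context with match $j$, we have $S\ge s_j\ge1$ and $S_j\le\frac12$, so $G=G_*$.

*Curvature.* Differentiate along $\xi$ with $\|\xi\|\le1$. The first derivatives of $S$ and $S_j$ are means of variables in $[-1,1]$. Their second derivatives are $\beta$ times the corresponding variances, so they lie in $[0,\beta]$. There are two cases.

If every $d_j<\eta$, then $G=u(S)$ nearby, and $|G''|\le\beta+C/\eta$.

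If $d_j\ge\eta$ for some $j$, only the $j$th summand is present nearby. The chain rule bounds its second derivative by $\beta+C/\eta$. The distribution $\operatorname{softmax}(\beta s)$ puts mass at most $e^{-\beta\eta}$ outside $j$, so

$$S''\le4\beta e^{-\beta\eta}\le4/\eta.$$

The term $u(S)$ then contributes only $C/\eta$, and again $|G''|\le\beta+C/\eta$.

*The rule.* Take the gate $r=1-a_*+\delta G/G_*$. It equals $1-a_*$ on absent contexts and $w_*$ on present ones. By Taylor's theorem,

$$[r]_2\le\frac{\delta(\beta+C/\eta)}{2(1-4\eta)}=\delta L+O(\sqrt L).$$

For a monotone gate, take $r=1-a_*+\delta\,u(S)/(\frac12-\eta)$. It has the same values on absent and present contexts, and

$$[r]_2\le\frac{\delta(\beta+C/\eta)}{1-2\eta}=2\delta L+O(\sqrt L).$$

In either case, distribute the mass $r$ over the keys in the proportions $p_j+(1-\sum_ip_i)/N$, with $p$ from (6). These proportions are smooth, sum to one, and select the match on every present context. □
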